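# A Distribution-Free Study of Optimal Combining Schemes for Randomly-Projected Linear Discriminants

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of randomly-projected linear discriminants are usually combined by averaging either their scores or their votes. Niyazi et al. (2024) proved that score averaging is asymptotically optimal for Gaussian classes with a common covariance, yet voting had the larger area under the ROC curve on half of their real data sets. We determine the optimal combining scheme without a model for the data. Take $M$ projections of dimension $d$, any training set satisfying one computable spectral condition, and any test distribution. We prove that the mean and the spread of the $M$ scores are sufficient up to an error of order $\sqrt{M/d}$, and that this sufficiency fails once $M$ is proportional to $d$. The optimal scheme is an explicit function of these two numbers and can be learned without tuning. In the proportional regime, under weak conditions, it remains optimal against combiners that know the projections.

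The Gaussian case turns out to be exceptional. For balanced classes drawn from any other Gaussian scale mixture of finite variance, averaging is suboptimal as soon as $M\ge2$. In the large-ensemble limit, voting beats averaging at every operating point but one. The ratio of the mean to the variance of the scores beats both, and it is optimal for all these distributions at once.

**Keywords:** linear discriminant analysis, random projection, classifier fusion, sufficiency, heavy tails, Stein's method

## 1. Introduction

Linear Discriminant Analysis (LDA), which goes back to Fisher (1936), requires the inverse of a sample covariance matrix. This inverse does not exist when there are more features than samples. One remedy is to project the data onto a random subspace and apply LDA there. A single randomly-projected LDA (RP-LDA) discriminant is noisy, so many are computed and then combined.

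Two combining schemes dominate the literature. Discriminant averaging (Durrant and Kabán, 2015) takes the mean of the real-valued scores. It corresponds to the precision estimator of Marzetta et al. (2011) and behaves like regularized LDA (R-LDA) when the ensemble is large (Niyazi et al., 2020). Vote averaging (Cannings and Samworth, 2017) takes the mean of the predicted labels.

Niyazi et al. (2024) asked which of all possible combining schemes is best. For Gaussian classes with a common covariance and a fixed ensemble size, they showed that the answer is discriminant averaging. They recommended it for general use and suggested that a central limit argument would relax the Gaussian assumption. Their experiments, however, contain a pattern that the Gaussian theory cannot produce. Voting has the larger area under the Receiver Operating Characteristic (ROC) curve on four of their eight data sets, although the error rates they report for the two schemes are similar.

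Related theory does not settle the question for other distributions. Work on sketching relates the first two moments of a sketched inverse to a ridge inverse (Dereziński et al., 2020; Dereziński and Rebrova, 2024; LeJeune et al., 2024; Patil and LeJeune, 2024). Bilinear forms of sample covariance resolvents obey central limit theorems (Bai et al., 2007). Neither moments nor weak limits control an arbitrary function of a growing number of scores. Kittler and Alkoot (2003) found that voting can beat averaging when the errors of the ensemble members are heavy-tailed. That mechanism is absent here, because we show that member errors are nearly Gaussian at every test point.

The present work answers the question of Niyazi et al. for general data. Its findings are as follows.

- At every test point, the $M$ scores are close in total variation to an i.i.d. Gaussian sample whose mean is the R-LDA score and whose variance depends on the test point.
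- For every test distribution, the optimal combiner is essentially a function of the mean and spread of the scores. This holds for $M=o(d)$ and fails for $M$ proportional to $d$.
- For fixed $M$ in the proportional regime, knowing the projections does not help the combiner.
- Among balanced Gaussian scale mixtures, discriminant averaging has the optimal ROC curve only for the Gaussian. In all other cases, large voting ensembles beat it, and the mean-to-variance ratio beats both.
- A rule with no tuning parameter learns the optimal combiner from held-out data.

The explanation is that disagreement among the members measures how noisy the test point is. Averaging discards this measurement, while voting implicitly divides by it. Such normalizations are known to be useful for detection in compound-Gaussian noise (Conte et al., 1995; Sangston et al., 1999). Our results show that an RP-LDA ensemble supplies one automatically, and that it supplies essentially nothing else beyond the R-LDA score.

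Section 2 defines the classifiers, Section 3 states the main results, and Section 4 gives the learned combiner. Section 5 discusses limitations. The longer proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector. We write $\Phi$ for the standard Gaussian distribution function and $\mathrm{TV}$ for total variation distance. Constants $c,C>0$ may change from line to line.

## 2. Problem Formulation

This section introduces the data, the individual discriminants and the combining schemes.

### 2.1 Classification Setting

The training set $\mathcal T$ contains $n_i$ points of $\mathbb R^p$ from class $\mathcal C_i$, $i=0,1$, and $n=n_0+n_1$. Let $\hat\mu_i$ be the class sample means and let $\hat\Sigma$ be the pooled sample covariance, with divisor $n-2$. Put $\hat\mu=\hat\mu_1-\hat\mu_0$ and assume $\hat\mu\ne0$.

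The test point $x$ has label $y\in\{0,1\}$, with $\pi_i=P[y=i]$. We write $\tilde x=x-(\hat\mu_0+\hat\mu_1)/2$. Unless stated otherwise, $\mathcal T$ is fixed and the law of $(x,y)$ is arbitrary.

### 2.2 The Single Discriminant and Its Ridge Counterpart

Fix $1\le d<\operatorname{rank}\hat\Sigma$. Let $R_1,\dots,R_M$ be independent $d\times p$ standard Gaussian matrices, independent of the data. The $k$th score is

$$W_k(x)=\hat\mu^TR_k^T(R_k\hat\Sigma R_k^T)^{-1}R_k\tilde x+\ln\frac{n_1}{n_0},$$

and $\mathbf W=(W_1,\dots,W_M)^T$. Define $\lambda>0$, $Q$, $V$ and $w$ by

$$Q=(\hat\Sigma+\lambda I)^{-1},\qquad \operatorname{tr}\hat\Sigma Q=d,\qquad V=\lambda\operatorname{tr}\hat\Sigma Q^2,\qquad w=Q\hat\mu .$$

The R-LDA score and the projection variance at $x$ are

$$m(x)=w^T\tilde x+\ln\frac{n_1}{n_0},\qquad \sigma^2(x)=\frac{\lambda^2}{V}\Big(\|w\|^2\|Q\tilde x\|^2+(w^TQ\tilde x)^2\Big).\tag{1}$$

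One always has $0<V<d$. Our non-asymptotic results assume

$$V\ge\theta d\tag{2}$$

for some $\theta\in(0,1)$, and their constants depend on $\theta$ alone. Condition (2) can be checked from the eigenvalues of $\hat\Sigma$. It does not bound $p/n$ or the condition number. Lemma 12 verifies it in the proportional regime.

### 2.3 Combining Schemes

A *combiner* is a measurable map $g:\mathbb R^M\to[0,1]$ giving the probability of predicting $\mathcal C_1$. It may depend on $\mathcal T$ and on the true law of $(x,y)$. Its misclassification probability, averaged over the test pair and the projections, is $\varepsilon(g)$.

The mean $\bar W$ and the spread $s\ge0$ of the scores are given by

$$\bar W=\frac1M\sum_kW_k,\qquad s^2=\frac1M\sum_k(W_k-\bar W)^2 .$$

We compare three statistics in particular:

$$W_{\text{disc-avg}}=\bar W,\qquad W_{\text{vote-avg}}=\frac1M\sum_k\mathbb 1\{W_k>0\},\qquad W_{\text{ratio}}=\frac{\bar W}{s^2}.$$

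The ROC curve of a statistic gives its true positive rate as a function of its false positive rate $\alpha$, with randomization at ties. The area under the curve is the AUC.

## 3. Distribution-Free Insights

This section finds the law of the scores, derives the optimal combiner, and compares the three statistics above.

### 3.1 Joint Distribution of the Discriminants

**Theorem 1** *(Gaussian equivalence at every test point)* Under (2), for every $x\in\mathbb R^p$ and $M\ge1$,

$$\mathrm{TV}\Big(\operatorname{Law}\mathbf W(x),\ \mathcal N\big(m(x)\mathbf 1,\sigma^2(x)I_M\big)\Big)\le\epsilon_M:=C_\theta\sqrt{M/d}.$$

**Proof** See Appendix A. ∎

Thus discriminant averaging estimates $m(x)$, whereas vote averaging estimates $\Phi(m(x)/\sigma(x))$. At their default thresholds the two schemes aim at the same decision. They rank test points differently whenever $\sigma(x)$ varies.

### 3.2 The Optimal Ensemble for an Arbitrary Distribution

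The Gaussian density in Theorem 1 is

$$k_x(\mathbf W)=\big(2\pi\sigma^2(x)\big)^{-M/2}\exp\Big(-\frac{M\big[(\bar W-m(x))^2+s^2\big]}{2\sigma^2(x)}\Big).$$

Whenever we use it, we assume $P[\tilde x=0]=0$, so that $\sigma(x)>0$ almost surely. Define the class mixtures

$$f_i(\cdot)=\mathbb E[k_x(\cdot)\mid y=i],\qquad i=0,1.$$

Both are functions of $(\bar W,s)$.

**Theorem 2** *(Optimal combining)* Assume (2).

1. For every combiner $g$ there is a combiner $g^\circ$, depending only on $(\bar W,s)$, such that $|\mathbb Eg(\mathbf W(x))-\mathbb Eg^\circ(\mathbf W(x))|\le2\epsilon_M$ for all $x$.
2. The combiner $g^*=\mathbb 1\{\pi_1f_1>\pi_0f_0\}$ satisfies $\varepsilon(g^*)\le\inf_g\varepsilon(g)+2\epsilon_M$.

**Proof** Let $g^\circ$ be the average of $g$ over the orthogonal transformations that fix $\mathbf 1$. The orbits of this group are the level sets of $(\bar W,s)$. The Gaussian law in Theorem 1 is invariant under the group, so $g$ and $g^\circ$ have the same expectation under it. This proves the first claim. For the second, $g^*$ is the Bayes rule for the class densities $f_0,f_1$. Replacing the true class laws by these densities changes the error of any combiner by at most $\epsilon_M$. ∎

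The weights $\pi_i$ are arbitrary, so the same argument covers every threshold of $f_1/f_0$. The restriction to $M=o(d)$ is necessary in this generality.

**Theorem 3** *(Sharpness in the ensemble size)* Let $d\to\infty$ and $M/d\to K\in(0,\infty)$. There are training sets with $V=d/2$, and test distributions with equal priors, for which every combiner based on $(\bar W,s)$ has error at least $1/2-o(1)$, while another combiner has error tending to $\Phi(-c\sqrt K)$. Here $c>0$ is an absolute constant.

**Proof** See Appendix B. ∎

A combiner fitted after the projections are drawn, as in stacking or projection selection, may depend on them. Some assumption is then needed: if $x$ takes finitely many values, such a combiner can recover $x$ from a single score. We let $n\to\infty$, draw the training points independently from their classes, and impose the following conditions.

(a) The ratios $p/n$, $d/n$ and $n_i/n$ are bounded away from $0$ and $\infty$, and $\limsup d/\min(n,p)<1$.

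(b) The class means $\mu_i$ and covariances $\Sigma_i$ satisfy $\|\mu_1-\mu_0\|\le C$ and $\|\Sigma_i\|\le C$.

(c) Within each class, $x=x^\circ+\rho z$, where $z\sim\mathcal N(0,I_p)$ is independent of $(x^\circ,\rho)$, the scalar $\rho$ is positive, and $1/\rho=O_P(1)$.

Condition (c) asks only for a noise floor, which may be small. The vector $x^\circ$ may be discrete, skewed or multimodal, with dependent coordinates, and its law may differ between the classes. The Gaussian model of Niyazi et al. (2024) satisfies (a) to (c).

**Theorem 4** *(Optimal combining of a given set of projections)* Under (a) to (c), for fixed $M$ and $i=0,1$,

$$\mathrm{TV}\big(\operatorname{Law}(\mathbf W\mid y=i,\mathcal T,R_1,\dots,R_M),\ f_i\big)\to0\quad\text{in probability}.$$

Consequently, the conditional error of $g^*$ is within $o_P(1)$ of the smallest conditional error of any combiner, including those that depend on $R_1,\dots,R_M$.

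**Proof** See Appendix C. ∎

### 3.3 Vote Averaging Versus Discriminant Averaging

We now specialize to Gaussian scale mixtures,

$$x\mid y=i\ \sim\ \mu_i+r\,\Sigma^{1/2}z,\qquad z\sim\mathcal N(0,I_p).\tag{3}$$

The radius $r>0$ is independent of $z$ and has a fixed law with $\mathbb Er^2<\infty$. This family includes Student, Laplace and contaminated Gaussian data. Constant $r$ gives Gaussian data.

Throughout this subsection we assume (a) and $n_0=n_1$. We also assume that the eigenvalues of $\Sigma$ and the norm of $\mu=\mu_1-\mu_0$ are bounded away from $0$ and $\infty$. Put

$$\Delta=\frac{w^T\mu}{2\sqrt{w^T\Sigma w}},\qquad \kappa=\frac{\lambda^2\|w\|^2\operatorname{tr}Q\Sigma Q}{V\,w^T\Sigma w}.$$

Below, $\pm$ means $+$ in class $\mathcal C_1$ and $-$ in class $\mathcal C_0$. The variables $Z_0,Z_1,\dots$ are independent standard Gaussians, independent of $r$.

**Theorem 5** *(Averaging is optimal only for Gaussian data)* With probability tending to one $\Delta>0$, and $\Delta,1/\Delta,\kappa,1/\kappa$ are all $O_P(1)$. Fix $M\ge2$. Given the class, $\mathcal T$ and the projections, the law of $\mathbf W/\sqrt{w^T\Sigma w}$ is within $o_P(1)$ in total variation of the model

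$$W_k=\pm\Delta+r\big(Z_0+\sqrt\kappa\,Z_k\big),\qquad k=1,\dots,M.\tag{4}$$

In this model, for $\Delta,\kappa>0$, the test $\{\bar W>t\}$ is most powerful at its level if and only if $r$ is constant or $t=0$.

**Proof** See Appendices D.1 and D.2. ∎

To describe large ensembles, let $\mathcal R_j(\alpha;\Delta)$ be the ROC curve of

$$Y_j=\frac{\pm\Delta+rZ_0}{r^j},\qquad j=0,1,2.$$

At threshold zero, all three statistics have false positive rate $\alpha_0=\mathbb E\,\Phi(-\Delta/r)$.

**Theorem 6** *(Ordering of the three schemes)* Let $\mathrm{ROC}_0$, $\mathrm{ROC}_1$ and $\mathrm{ROC}_2$ be the curves of $W_{\text{disc-avg}}$, $W_{\text{vote-avg}}$ and $W_{\text{ratio}}$, conditional on $\mathcal T$ and the projections.

1. For $j=0,1,2$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E\sup_{0<\alpha<1}\big|\mathrm{ROC}_j(\alpha)-\mathcal R_j(\alpha;\Delta)\big|=0.$$
The upper envelope over all combiners converges to $\mathcal R_2$ in the same sense.

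2. If $r$ is not constant, then for all $\Delta>0$ and $\alpha\in(0,1)\setminus\{\alpha_0\}$,
$$\mathcal R_0(\alpha;\Delta)<\mathcal R_1(\alpha;\Delta)<\mathcal R_2(\alpha;\Delta).$$
The curves agree at $\alpha_0$. In particular,
$$\lim_{M\to\infty}\liminf_{n\to\infty}P\big[\mathrm{AUC}_{\text{disc-avg}}<\mathrm{AUC}_{\text{vote-avg}}<\mathrm{AUC}_{\text{ratio}}\big]=1.$$

**Proof** See Appendix D.3. ∎

Theorem 6 gives voting the same error at the default threshold and a larger AUC. This is the pattern described in Section 1. The gain can be large, as the next result shows.

**Corollary 7** *(Voting can beat every linear classifier)* For Student data with $\nu>2$ degrees of freedom and any fixed $\Delta>0$, as $\alpha\to0$,

$$\mathcal R_0(\alpha;\Delta)=(1+o(1))\,\alpha,\qquad \mathcal R_1(\alpha;\Delta)\ge\alpha^{\nu/(\nu+\Delta^2)+o(1)}.$$

Moreover, the ROC curve of every linear classifier is at most $\mathcal R_0\big(\cdot\,;\tfrac12\sqrt{\mu^T\Sigma^{-1}\mu}\big)$.

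**Proof** See Appendix D.4. ∎

At small false positive rates, every linear classifier is therefore asymptotically no better than guessing. This includes R-LDA and Fisher's rule with known parameters. A large voting ensemble gains a power of $1/\alpha$.

## 4. A Practical Combining Rule

For large ensembles in the setting of Section 3.3, $W_{\text{ratio}}$ is optimal and requires no estimation. For general data, the combiner $g^*$ can be learned.

Let $(x_j,y_j)$, $j\le N$, be held-out independent copies of $(x,y)$. Compute $m_j=m(x_j)$ and $\sigma_j=\sigma(x_j)$ from (1). Let $\hat g$ predict $\mathcal C_1$ when

$$\sum_{j=1}^N(2y_j-1)\,\sigma_j^{-M}\exp\Big(-\frac{M\big[(\bar W-m_j)^2+s^2\big]}{2\sigma_j^2}\Big)>0.\tag{5}$$

There is no bandwidth to choose, since Theorem 1 supplies the kernel.

**Theorem 8** *(Oracle inequality for the learned combiner)* Assume (2). For any $m_*\in\mathbb R$, $\sigma_*>0$ and $L\ge1$, let $\eta$ be the probability that $(m(x),\sigma(x))$ lies outside the box

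$$|m-m_*|\le L\sigma_*,\qquad \sigma_*/L\le\sigma\le L\sigma_*.$$

Then

$$\mathbb E\,\varepsilon(\hat g)\le\inf_g\varepsilon(g)+2C_\theta\sqrt{M/d}+4L\sqrt{M/N}+2\eta .$$

Under (a) to (c), with $M$ fixed and $N\to\infty$ at any rate, $\hat g$ also has the optimality property of $g^*$ in Theorem 4.

**Proof** See Appendix E. ∎

The box enters only the bound. Rule (5) does not use it.

## 5. Conclusion and Limitations

An RP-LDA ensemble with $M=o(d)$ members carries two pieces of information about a test point: the mean of its scores and their spread. This determines the optimal combiner for every test distribution. For Gaussian classes with a common covariance the spread is uninformative, which is why averaging is optimal there. For the other scale mixtures it is informative, and the ranking of large averaging and voting ensembles is reversed.

The analysis is limited to two classes and Gaussian projections. Theorem 4 is proved for fixed $M$ only. Theorem 6 concerns large ensembles and equal training class sizes, which center the scores; we do not claim its ordering for small or uncentered ensembles. We report no experiments. Our results give a mechanism for the observations of Niyazi et al. (2024), but they do not establish that it is the one at work in those data sets.

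## Appendix A. Gaussian Equivalence of the Discriminants

This appendix proves Theorem 1. It combines Gaussian integration by parts with Stein's method, following the general approach of Chatterjee (2009) and Nourdin and Peccati (2009).

### A.1 Moment Bounds

After rotating and rescaling, we may take $\lambda=1$ and $\hat\Sigma=S=\operatorname{diag}(\ell_i)$. Then

$$\sum_i\frac{\ell_i}{1+\ell_i}=d,\qquad\sum_i\frac{\ell_i}{(1+\ell_i)^2}=V\ge\theta d.$$

By enlarging $C_\theta$, we may assume that $d$ exceeds any given function of $\theta$. In this appendix, $\xi=O(b)$ means that $\|\xi\|_{L^k}\le C_{k,\theta}\,b$ for each fixed $k$ and all $d\ge d_0(k,\theta)$.

We use three standard facts.

- A $j\times q$ standard Gaussian matrix $G$ with $q-j\ge4$ satisfies $P[\|G^\dagger\|\ge te\sqrt q/(q-j+1)]\le t^{-(q-j)}$ for $t\ge1$ (Halko et al., 2011, Proposition 10.4).
- For a $d\times p$ standard Gaussian matrix $R$ and a fixed matrix $D$, $\mathbb E\|RD\|\le\sqrt d\,\|D\|+\|D\|_F$ (Halko et al., 2011, Proposition 10.1).
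- The Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^k}\le C_k\|\nabla f\|_{L^k}$ holds in every dimension (Pisier, 1986).

Set

$$A=RSR^T,\qquad B=R^TA^{-1}R,\qquad X=SR^TA^{-1},\qquad T=\operatorname{tr}A^{-1}.$$

For a vector $x$, set $c_x=A^{-1}Rx$ and $h_x=x-SBx$.

**Lemma 9** If $x=(S+I)\beta$ for a fixed vector $\beta$ with $\|\beta\|\le1$, then

$$\|A^{-1}\|=O(d^{-1}),\qquad \|X\|=O(d^{-1/2}),\qquad\|c_x\|=O(d^{-1/2}),\qquad\|h_x\|=O(1).$$

**Proof** The numbers $\ell_i/(\ell_i+1/2)$ lie in $[0,1]$, are at most $2\ell_i$, and sum to at least $d+V/2$. Scale them down to have sum $q=\lfloor d+\theta d/2\rfloor$. The resulting vector is a convex combination of indicators of $q$-element sets $J$.

Hence $2A$ dominates the same convex combination of the matrices $R_JR_J^T$, where $R_J$ keeps the columns in $J$. The map $A\mapsto\|A^{-1}\|$ is convex and decreasing on positive definite matrices. The first fact and Minkowski's inequality give $\|A^{-1}\|=O(d^{-1})$.

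Now put $K=6/\theta$ and $J=\{i:\ell_i>K\}$. Since $\sum_i\ell_i^2/(1+\ell_i)^2=d-V$,

$$|J|\le(1+1/K)^2(1-\theta)d\le(1-\theta/2)d.$$

Thus $\|R_J^\dagger\|=O(d^{-1/2})$. Also $\sum_{i\notin J}\ell_i\le(K+1)d$, so the other two facts give $\|R_{J^c}S_{J^c}^{1/2}\|=O(\sqrt d)$. For any $\xi$, the vector $v=S^{1/2}\xi$ satisfies

$$\|v_{J^c}\|\le\sqrt K\|\xi\|,\qquad\|v_J\|\le\|R_J^\dagger\|\big(\|Rv\|+\|R_{J^c}S_{J^c}^{1/2}\|\,\|\xi\|\big).$$

There is therefore a random $\Lambda=O(1)$ such that

$$\|S^{1/2}\xi\|\le\Lambda\big(\|\xi\|+d^{-1/2}\|RS^{1/2}\xi\|\big)\quad\text{for all }\xi.\tag{6}$$

Taking $\xi=S^{1/2}R^TA^{-1}u$ for unit vectors $u$ gives $\|X\|\le\Lambda(\|A^{-1}\|^{1/2}+d^{-1/2})$.

Next, $S-SBS=S^{1/2}PS^{1/2}$, where $P$ is the orthogonal projector onto $\ker RS^{1/2}$. By (6), $\|S-SBS\|\le\Lambda^2$. The last two claims follow from $\|R\beta\|=O(\sqrt d)$ and the identities

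$$c_x=X^T\beta+A^{-1}R\beta,\qquad h_x=(S-SBS)\beta+\beta-XR\beta.\qquad∎$$

### A.2 An Approximate Stein Identity

For a matrix field $u(R)$, write $\delta(u)=\operatorname{tr}(R^Tu)-\operatorname{div}u$. Gaussian integration by parts reads $\mathbb E[f\delta(u)]=\mathbb E\,Df[u]$, where $Df[u]$ is the derivative of $f$ in direction $u$.

The functions below are smooth off $\{\det A=0\}$. This algebraic set has codimension $\operatorname{rank}S-d+1\ge2$, so almost every coordinate line misses it. The functions and their derivatives are bounded by polynomials in $\|R\|$ and $\|A^{-1}\|$. They therefore belong to the Gaussian Sobolev spaces needed for integration by parts and for the Poincaré inequality.

**Lemma 10** Let $a=(S+I)\alpha$ and $x=(S+I)\beta$ for vectors $\alpha,\beta$ of norm at most one. Put $F=a^T(B-Q)x$ and $u=c_x\alpha^T$. Then

$$F=O(d^{-1/2}),\qquad F=\delta(u)+O(d^{-1}),$$

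$$DF[u]=\frac{\|\alpha\|^2\|\beta\|^2+(\alpha^T\beta)^2}{V}+O(d^{-3/2}).$$

**Proof** *Step 1: fluctuations.* Differentiation in a direction $E$ gives

$$DA^{-1}[E]=-A^{-1}EX-X^TE^TA^{-1},\qquad Dc_x[E]=A^{-1}Eh_x-X^TE^Tc_x,$$

$$DF[E]=c_x^TEh_a+c_a^TEh_x.\tag{7}$$

In particular $\|\nabla T\|_F\le2\sqrt d\,\|X\|\|A^{-1}\|$. Lemma 9 and the Poincaré inequality yield

$$T-\mathbb ET=O(d^{-1}),\quad F-\mathbb EF=O(d^{-1/2}),\quad c_a^Tc_x-\mathbb Ec_a^Tc_x=O(d^{-3/2}).\tag{8}$$

Summing the $k$th coordinate of $Dc_x[e_k\alpha^T]$ over $k$ gives $\operatorname{div}u$, and hence

$$\delta(u)=\alpha^TBx-T\alpha^Th_x+\alpha^TXc_x.\tag{9}$$

The last term is $O(d^{-1})$.

*Step 2: the mean of $T$.* Let $t=\mathbb ET$, which is $O(1)$. Take expectations in (9) with $\alpha=\beta=e_i$ to get

$$(1+t\ell_i)\,\mathbb EB_{ii}=t+O\big(d^{-1}(1+\ell_i)^{-1}\big).$$

Multiply by $\ell_i/(1+t\ell_i)$ and sum. Since $\operatorname{tr}SB=d=\sum_i\ell_i/(1+\ell_i)$,

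$$(t-1)\sum_i\frac{\ell_i}{(1+t\ell_i)(1+\ell_i)}=O(1).$$

The sum is at least $V/\max(1,t)$. Therefore $T=1+O(d^{-1})$.

We have $F=\alpha^TBx-\alpha^Th_x$, so (9) now gives $F=\delta(u)+O(d^{-1})$. Thus $\mathbb EF=O(d^{-1})$, and (8) gives $F=O(d^{-1/2})$. This bound also applies with $S\alpha$ in place of $a$, because $\|QS\alpha\|\le1$. It follows that

$$\alpha^Th_x=\alpha^T\beta-(S\alpha)^T(B-Q)x=\alpha^T\beta+O(d^{-1/2}).\tag{10}$$

*Step 3: the mean of $c_a^Tc_x$.* Put $T_2=\operatorname{tr}A^{-2}=O(d^{-1})$ and $B_2=R^TA^{-2}R$. The derivative formulas give

$$\delta(A^{-1}c_x\alpha^T)=\alpha^TB_2x+T\alpha^TXc_x-T_2\,\alpha^Th_x+2\alpha^TXA^{-1}c_x.$$

Since $Xc_x=SB_2x$, the first two terms sum to $c_a^Tc_x+O(d^{-2})$. The last term is $O(d^{-2})$. Taking expectations and using (10),

$$\mathbb Ec_a^Tc_x=(\mathbb ET_2)\,\alpha^T\beta+O(d^{-3/2}).$$

Set $\alpha=\beta=e_i$, multiply by $\ell_i/(1+\ell_i)^2$ and sum. Because $\operatorname{tr}SB_2=T$, we obtain $\mathbb ET_2=1/V+O(d^{-3/2})$. With (8), this gives

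$$c_a^Tc_x=\alpha^T\beta/V+O(d^{-3/2}).\tag{11}$$

Finally, (7) gives $DF[u]=\|c_x\|^2\alpha^Th_a+(c_a^Tc_x)\,\alpha^Th_x$. Substituting (10) and (11) completes the proof. ∎

### A.3 From the Stein Identity to Hellinger Distance

Adding total variation bounds over the members would only allow $M=o(\sqrt d)$. To reach $M=o(d)$ we bound the Hellinger distance. See Ledoux et al. (2015) for related bounds on relative entropy.

**Lemma 11** Let $U$ have density $f$, and let $\gamma$ be the standard Gaussian density. Suppose that random variables $\tau$ and $\zeta$ satisfy

$$\mathbb E[U\varphi(U)]=\mathbb E[\tau\varphi'(U)+\zeta\varphi(U)]$$

for every bounded Lipschitz $\varphi$. Then

$$H:=\|\sqrt f-\sqrt\gamma\|_2\le6\big(\|\tau-1\|_{L^2}+\|\zeta\|_{L^2}\big).$$

**Proof** Let $\psi=(f-\gamma)/(f+\gamma)$ and $D=\int\psi^2(f+\gamma)=\int\psi(f-\gamma)$. Then $|\psi|\le1$ and $H^2\le D$.

Let $\varphi$ be the bounded solution of $\varphi'(t)-t\varphi(t)=\psi(t)-\int\psi\gamma$. It satisfies $|\varphi|,|\varphi'|\le4$ (Chen et al., 2011, Lemma 2.4). Expansion in Hermite polynomials gives

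$$\int(\varphi^2+\varphi'^2)\gamma=\operatorname{Var}_\gamma\psi\le D.$$

Since $f\le2\gamma+2(\sqrt f-\sqrt\gamma)^2$, both $\int\varphi^2f$ and $\int\varphi'^2f$ are at most $34D$. Therefore

$$D=\mathbb E[(1-\tau)\varphi'(U)-\zeta\varphi(U)]\le\sqrt{34D}\,\big(\|\tau-1\|_{L^2}+\|\zeta\|_{L^2}\big).\qquad∎$$

**Proof of Theorem 1** If $\tilde x=0$, the two laws are the same point mass. Otherwise apply Lemma 10 to $\hat\mu$ and $\tilde x$, rescaled so that $\|\alpha\|=\|\beta\|=1$. Then $F=W_k(x)-m(x)$ and $\sigma^2(x)\ge1/d$.

The function $F$ is rational in $R$ and nonconstant, so it has a density. Integration by parts shows that $U=F/\sigma$ satisfies the hypothesis of Lemma 11 with

$$\tau=DF[u]/\sigma^2=1+O(d^{-1/2}),\qquad\zeta=(F-\delta(u))/\sigma=O(d^{-1/2}).$$

Hence $H^2\le C/d$. The squared Hellinger distance is subadditive over independent coordinates, and total variation is at most the Hellinger distance. ∎

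## Appendix B. Sharpness in the Ensemble Size

This appendix proves Theorem 3. Index the coordinates by $0,\dots,2d$ and take $n_0=n_1$, with

$$\hat\Sigma=\operatorname{diag}(0,I_{2d}),\qquad\hat\mu=e_0+be_1,\qquad\tilde x=\pm(e_0-be_1),\qquad b^2=\frac{2d}{d-1}.$$

Then $\lambda=1$ and $V=d/2$. In the notation of Appendix A, each score is $\pm G$, where $G=B_{00}-b^2B_{11}$.

Here $B_{00}$ is a ratio $\chi^2_d/\chi^2_{d+1}$ of independent variables, and $B_{11}\sim\mathrm{Beta}(d/2,d/2)$. The two are independent, because the row space of a Gaussian matrix is independent of its Gram matrix. The moments of these laws give

$$\mathbb EG=0,\qquad\mathbb EG^2=5/d+O(d^{-2}),\qquad\mathbb EG^3=(48+o(1))/d^2.$$

Let $U_k$ be the scores divided by their standard deviation. They are asymptotically standard Gaussian, and each of their moments is bounded by Lemma 10. The Lyapunov central limit theorem gives

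$$M^{-1/2}\sum_k(U_k^3-3U_k)\Rightarrow\mathcal N\big(\pm48\cdot5^{-3/2}\sqrt K,\ 6\big).$$

The sign of this statistic has the claimed error.

The pair $(\bar W,s)$ is equivalent to $\Xi=M^{-1/2}\sum_k(U_k,U_k^2-1)$. Fix $\eta\in(0,K)$. By (1), $m(x)=O(1/d)$ and $\sigma^2(x)=5/d+O(d^{-2})$. Theorem 1 therefore lets us replace the first $q=\lfloor\eta d\rfloor$ variables $U_k$ by standard Gaussians, at a cost of $C\sqrt\eta$ in total variation.

For this block, $(\sum U_k,\sum U_k^2)$ has the law of $(\sqrt qZ_0,\ Z_0^2+\chi^2_{q-1})$ with independent $Z_0$ and $\chi^2_{q-1}$. By Scheffé's lemma, its contribution to $\Xi$ converges in total variation to a nondegenerate Gaussian. The independent remainder converges weakly to a Gaussian.

Their sum thus converges in total variation to $\mathcal N(0,\operatorname{diag}(1,2))$ in both classes. Letting $\eta\to0$ shows that the total variation distance between the two class laws of $(\bar W,s)$ tends to zero. ∎

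## Appendix C. Analysis for a Given Set of Projections

This appendix proves Theorem 4.

### C.1 The Training Spectrum

**Lemma 12** Under (a) to (c), the quantities $\lambda$, $1/\lambda$, $d/V$, $p/\operatorname{tr}Q^2$ and $\|\hat\mu_i-\mu_i\|$ are $O_P(1)$.

**Proof** By (c), almost surely $\hat\mu\ne0$ and $\operatorname{rank}\hat\Sigma=\min(n-2,p)$, which exceeds $d$ for large $n$. By (b), $\operatorname{tr}\hat\Sigma=O_P(p)$ and $\|\hat\mu_i-\mu_i\|=O_P(1)$. Also $\lambda\le\operatorname{tr}\hat\Sigma/d$, and Jensen's inequality gives $\operatorname{tr}Q^2/p\ge(\lambda+\operatorname{tr}\hat\Sigma/p)^{-2}$. It remains to bound $1/\lambda$ and $d/V$.

Let $k=\min(n,p)$ and choose $\eta>0$ with $d\le(1-4\eta)k$ for large $n$. For a small constant $\rho_0>0$, with probability tending to one, at least $q=\lceil(1-\eta)k\rceil$ training points have $\rho\ge\rho_0$. Let $G$ be the $p\times q$ matrix formed by the first $q$ of them.

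Condition on all the pairs $(x^\circ,\rho)$. The squared distance from a column of $G$ to the span of the others stochastically dominates $\rho_0^2\chi^2_{p-q+1}$. The reciprocals of these squared distances are the diagonal entries of $(G^TG)^{-1}$. Hence

$$\operatorname{tr}\big(G^TG/(n-2)\big)^{-1}=O_P(n).$$

All but $\eta k$ eigenvalues of $G^TG/(n-2)$ are therefore at least some $c_n$ with $1/c_n=O_P(1)$. Centering the two classes is a perturbation of rank two. So for large $n$, at least $(1-3\eta)k$ eigenvalues of $\hat\Sigma$ are at least $c_n$. The equation $\operatorname{tr}\hat\Sigma Q=d$ then forces $\lambda\ge\eta c_n$.

At most $\eta k$ eigenvalues exceed $\operatorname{tr}\hat\Sigma/(\eta k)=O_P(1)$. This leaves at least $d$ eigenvalues between the two bounds. Their contributions to $V$ give $d/V=O_P(1)$. ∎

### C.2 Convergence in Total Variation

It suffices to consider a deterministic sequence of training sets along which the quantities in Lemma 12 are bounded. Subtract $\ln(n_1/n_0)$ from the scores and divide by $\|w\|$. The result is $U(\tilde x)$, where $U:\mathbb R^p\to\mathbb R^M$ is a random linear map. Put

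$$\bar w=w/\|w\|,\qquad\Omega=\frac{\lambda^2}{V}\,Q(I+\bar w\bar w^T)Q.$$

Then $\|\Omega\|\le C/p$ and $\operatorname{tr}\Omega\ge c_0$ for a constant $c_0>0$. By Theorem 1, uniformly in $v$, the law of $U(v)$ is within $o(1)$ of $\mathcal N\big((\bar w^Tv)\mathbf 1,(v^T\Omega v)I\big)$.

*Step 1: characteristic functions.* We use the two-copy argument of Diaconis and Freedman (1984). Let $v$ be a random vector, independent of the projections, with $\|\mathbb Evv^T\|\le C$. Define

$$\phi_R(t)=\mathbb E_v\,e^{\mathrm it^TU(v)},\qquad\phi(t)=\mathbb E\exp\Big(\mathrm i\,(\bar w^Tv)\,\mathbf 1^Tt-\tfrac12\|t\|^2v^T\Omega v\Big).$$

Theorem 1 gives $\mathbb E\phi_R(t)=\phi(t)+o(1)$. If $v'$ is an independent copy of $v$, linearity gives $\mathbb E|\phi_R(t)|^2=\mathbb Ee^{\mathrm it^TU(v-v')}$. Apply Theorem 1 at $v-v'$. Since $\mathbb E(v^T\Omega v')^2\le C/p$, the result is $|\phi(t)|^2+o(1)$. Thus

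$$\mathbb E|\phi_R(t)-\phi(t)|^2\to0\quad\text{for each }t.\tag{12}$$

*Step 2: the noise floor survives projection.* Take $v=z\sim\mathcal N(0,I_p)$, and let $\Gamma$ be the covariance of $U(z)$ given the projections. Since $z^T\Omega z-\operatorname{tr}\Omega\to0$ in probability, (12) gives

$$e^{-t^T\Gamma t/2}\le e^{-c_0\|t\|^2/2}+o_P(1).$$

The first bound of Lemma 10 gives $\mathbb EU_k(v)^2\le2(\bar w^Tv)^2+C\|v\|^2/d$ for fixed $v$. Hence $\mathbb E\operatorname{tr}\Gamma\le CM$. Applying the last display on a finite net of the unit sphere shows that $\Gamma\succeq(c_0/2)I$ with probability tending to one.

*Step 3: smoothing.* Now let $v=\tilde x$ in class $\mathcal C_i$. Let $P_R$ and $P$ be the laws with characteristic functions $\phi_R$ and $\phi$. These are the two laws in Theorem 4, after normalization.

By (c), $P_R$ is a mixture of Gaussians with covariances $\rho^2\Gamma$. The law $P$ is a mixture of Gaussians with covariances $(v^T\Omega v)I$. A noncentral Gaussian quadratic form stochastically dominates the central one, so

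$$P[v^T\Omega v<c_0\rho^2/2]\le P[z^T\Omega z<c_0/2]\to0.\tag{13}$$

Convolution with $\mathcal N(0,h^2I)$ moves a Gaussian with covariance at least $a^2I$ by at most $h\sqrt M/a$ in total variation. It therefore moves each of $P_R$ and $P$ by at most $\mathbb E\min(1,Ch/\rho)+o_P(1)$. By (c), this expectation is small, uniformly in $n$, when $h$ is small.

For fixed $h$, (12), Plancherel's identity and dominated convergence show that the $L^2$ distance between the two convolved densities tends to zero in probability. The laws $P$ have bounded second moments, so they are tight, and the $L^1$ distance tends to zero as well. Letting $h\to0$ proves the convergence in Theorem 4.

Total variation controls the errors of all combiners simultaneously, and $g^*$ is the Bayes rule for $f_0,f_1$. The optimality statement follows. ∎

## Appendix D. Analysis of Scale Mixtures

This appendix proves Theorems 5 and 6 and Corollary 7.

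### D.1 The Limiting Model

Model (3) satisfies (b), and it satisfies (c) with $\rho=r\sqrt{\lambda_{\min}(\Sigma)}$. So Lemma 12 and Theorem 4 apply. We first show that the scores are centered. This needs an argument because $\hat\mu$ and $\hat\Sigma$ are no longer independent.

Let $E$ be the $p\times n$ matrix of training points minus their true class means. Let $a\in\mathbb R^n$ have entries $\pm n^{-1/2}$ according to class, and let $b=n^{-1/2}\mathbf 1$. Put

$$S_0=\frac{EE^T}{n-2},\qquad U=[u_1,u_2]=\frac{E\,[a,b]}{\sqrt{n-2}},\qquad c_n=\sqrt{1-2/n}.$$

Then $\|U\|=O_P(1)$ and

$$\hat\Sigma=S_0-UU^T,\qquad\hat\mu=\mu+2c_nu_1,\qquad\frac{\hat\mu_0+\hat\mu_1}2=\frac{\mu_0+\mu_1}2+c_nu_2.$$

Temporarily take $\lambda>0$ deterministic. Set $Q_0=(S_0+\lambda I)^{-1}$ and $K=E^TQ_0E/(n-2)$, so that $0\preceq K\preceq I$. The columns of $E$ are i.i.d. and symmetric, and $Q_0$ is unchanged when their signs are flipped. Averaging over the signs gives

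$$\mathbb E(\mu^TQ_0u_j)^2=\frac1n\mathbb E\,\mu^TQ_0S_0Q_0\mu\le\frac{\|\mu\|^2}{n\lambda}.$$

In the same way, the off-diagonal part of $u_1^TQ_0u_2=a^TKb$ has second moment at most $2\mathbb E\|K\|_F^2/n^2\le2/n$. Its diagonal part is $n^{-1}\sum_j\pm K_{jj}$. By exchangeability and $n_0=n_1$, this has second moment $(\mathbb EK_{11}^2-\mathbb EK_{11}K_{22})/n\le1/n$.

Let $J=I+U^TQU$, which is $O_P(1)$. The resolvent identity gives $QU=Q_0UJ$ and $J=(I-U^TQ_0U)^{-1}$. In particular $J_{12}=\det(J)\,u_1^TQ_0u_2$. Therefore

$$\mu^TQu_1,\quad\mu^TQu_2,\quad u_1^TQu_2\quad\text{are all }o_P(1).\tag{14}$$

On compact subsets of $(0,\infty)$, these forms are Lipschitz in $\lambda$ with $O_P(1)$ constants. By Lemma 12, (14) therefore holds at the data-dependent $\lambda$ as well.

It follows that $w^Tu_2=o_P(1)$ and $w^T\mu=\mu^TQ\mu+o_P(1)$. By the Cauchy–Schwarz inequality,

$$\mu^TQ\mu\ge\frac{\|\mu\|^4}{\mu^T\hat\Sigma\mu+\lambda\|\mu\|^2},$$

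and the denominator is $O_P(1)$. Since also $\|w\|=O_P(1)$, Lemma 12 gives the stated bounds on $\Delta$ and $\kappa$.

For a test point from (3), put $Z_0=w^T\Sigma^{1/2}z/\sqrt{w^T\Sigma w}$. Then

$$\frac{m(x)}{\sqrt{w^T\Sigma w}}=\pm\Delta+rZ_0+o_P(1),\qquad\frac{\sigma^2(x)}{w^T\Sigma w}=\kappa r^2+o_P(1).$$

The second relation holds because $\sigma^2(x)=\|w\|^2\tilde x^T\Omega\tilde x$ and $\|\Omega\|=O_P(1/p)$, so the quadratic form concentrates at $r^2\operatorname{tr}\Omega\Sigma$. Nondegenerate Gaussian laws are continuous in total variation in their parameters. Theorem 4 now gives (4).

### D.2 When Averaging Is Optimal

In model (4), the likelihood ratio is $\psi(q_+)/\psi(q_-)$, where

$$\psi(q)=\mathbb E\big[r^{-M}e^{-q/(2r^2)}\big],\qquad q_\pm=\frac{(\bar W\mp\Delta)^2}{1+\kappa/M}+\frac{Ms^2}{\kappa}.$$

If $r$ is constant, this ratio is increasing in $\bar W$ and does not depend on $s$. For any $r$, it exceeds one exactly when $\bar W>0$. The Neyman–Pearson lemma gives optimality in both cases.

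Suppose now that $r$ is not constant and $t\ne0$. Then $\ln\psi$ is strictly convex. On the line $\bar W=t$, the difference $q_--q_+$ is a nonzero constant, so the likelihood ratio is strictly monotone in $s$.

If $\{\bar W>t\}$ were most powerful, the likelihood ratio would be at least some constant on one side of that line and at most the same constant on the other. Both densities are positive and continuous for $s>0$, so the ratio would be constant on the line. This contradiction completes the proof of Theorem 5. ∎

### D.3 Ordering of the ROC Curves

*Convergence.* Let $M\to\infty$ in (4), with $(\Delta,\kappa)$ converging in $(0,\infty)^2$. The law of large numbers gives, in probability,

$$\bar W\to Y_0,\qquad W_{\text{vote-avg}}\to\Phi(Y_1/\sqrt\kappa),\qquad W_{\text{ratio}}\to Y_2/\kappa.$$

Convergence in law persists if the class laws are perturbed by $o(1)$ in total variation. Each $Y_j$ has a positive density on $\mathbb R$ in each class. Hence the ROC curves converge pointwise to $\mathcal R_j$, and uniformly by monotonicity. The same reasoning shows that $\mathcal R_j$ is continuous in $\Delta$.

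By passing to subsequences, the convergence is uniform over compact sets of $(\Delta,\kappa)$. Theorem 5 then gives the three limits in the first claim.

In (4), the scores are generated from $(Y_0,r)$ by noise that does not depend on the class. The likelihood ratio of $(Y_0,r)$ is $\exp(2\Delta Y_2)$. So no combiner in this model exceeds $\mathcal R_2$, which proves the claim about the envelope.

*Strict ordering.* Fix $j<l$ in $\{0,1,2\}$ and $\alpha<\alpha_0$. The level-$\alpha$ thresholds $t_j,t_l$ of $Y_j,Y_l$ are then positive. The two tests predict $\mathcal C_1$ on the sets

$$\mathcal A_j=\{Y_2>t_jr^{j-2}\},\qquad\mathcal A_l=\{Y_2>t_lr^{l-2}\}.$$

The two boundaries are nonincreasing in $r$. They cross exactly once, at a radius $r_0$ and a height $h$.

- On $\mathcal A_l\setminus\mathcal A_j$ we have $r<r_0$, and hence $Y_2>h$.
- On $\mathcal A_j\setminus\mathcal A_l$ we have $r>r_0$, and hence $Y_2\le h$.

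These two sets have equal probability under $\mathcal C_0$, because the levels agree. That probability is positive, because $r$ is not constant. The likelihood ratio exceeds $e^{2\Delta h}$ on the first set and is at most $e^{2\Delta h}$ on the second. Thus $\mathcal A_l$ has strictly greater power.

For $\alpha>\alpha_0$ both thresholds are negative and both boundaries are nondecreasing. The two conditions on $r$ are interchanged, the inequalities for $Y_2$ are unchanged, and the same conclusion follows. At $\alpha_0$ the tests coincide.

The AUC gaps are therefore positive continuous functions of $\Delta$. Since $\Delta$ and $1/\Delta$ are $O_P(1)$, the last assertion of Theorem 6 follows. ∎

### D.4 Student Data

Here $r^{-2}\sim\chi^2_\nu/\nu$, and $rZ_0$ has a Student law. Its tail is polynomial, so

$$\frac{P[rZ_0>t-\Delta]}{P[rZ_0>t+\Delta]}\to1\quad\text{as }t\to\infty.$$

This proves the formula for $\mathcal R_0$.

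At a threshold $t>0$, the level of $Y_1$ satisfies $\alpha\le e^{-t^2/2}$. Its power is at least

$$P\Big[Z_0>\frac{t\nu}{\nu+\Delta^2}\Big]\,P\Big[\frac1r>\frac{t\Delta}{\nu+\Delta^2}\Big]=\exp\Big(-\frac{t^2}{2}\cdot\frac{\nu+o(1)}{\nu+\Delta^2}\Big).$$

This gives the bound on $\mathcal R_1$.

Finally, a linear statistic $a^Tx$ has ROC curve $\mathcal R_0(\cdot\,;\Delta_a)$, where

$$\Delta_a=\frac{a^T\mu}{2\sqrt{a^T\Sigma a}}\le\tfrac12\sqrt{\mu^T\Sigma^{-1}\mu}.$$

Since $\mathcal R_0$ is increasing in its parameter, Corollary 7 follows. ∎

## Appendix E. Analysis of the Learned Combiner

This appendix proves Theorem 8. Put

$$D=\pi_1f_1-\pi_0f_0,\qquad\hat D=\frac1N\sum_j(2y_j-1)k_{x_j}.$$

Under the class densities $f_0,f_1$, the excess error of $\hat g=\mathbb 1\{\hat D>0\}$ is at most $\int|\hat D-D|$.

Split both $D$ and $\hat D$ according to whether $(m(x),\sigma(x))$ lies in the box. The outside part contributes at most $2\eta$ in expectation. Let $\bar k$ be the pointwise supremum, over the box, of the density $k_{m,\sigma}$ of $\mathcal N(m\mathbf 1,\sigma^2I)$. Two applications of the Cauchy–Schwarz inequality bound the expected inside part by

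$$\int\Big(\frac{\bar k\;\mathbb Ek_x}{N}\Big)^{1/2}\le\Big(\frac1N\int\bar k\Big)^{1/2}.$$

The last integral is that of Shtarkov (1987). To bound it we may take $m_*=0$ and $\sigma_*=1$. Direct differentiation gives

$$\int|\partial_mk|\le\frac{\sqrt M}\sigma,\qquad\int|\partial_\sigma k|\le\frac{\sqrt{2M}}\sigma,\qquad\int|\partial_m\partial_\sigma k|\le\frac{3M}{\sigma^2}.$$

Apply the fundamental theorem of calculus in both parameters, starting from the corner $(m,\sigma)=(-L,L)$. This gives

$$\int\bar k\le1+2\sqrt M+2\sqrt{2M}\ln L+6ML^2\le16ML^2.$$

The expected excess error under $f_0,f_1$ is therefore at most $4L\sqrt{M/N}+2\eta$. Passing to the true scores adds $2\epsilon_M$ by Theorem 1.

Under (a) to (c), take $m_*=\ln(n_1/n_0)$ and $\sigma_*=\|w\|$. Condition (b), Lemma 12 and (13) show that $(m(x)-m_*)/\sigma_*$, $\sigma(x)/\sigma_*$ and $\sigma_*/\sigma(x)$ are all $O_P(1)$. With $L=N^{1/4}$, the excess error under $f_0,f_1$ thus tends to zero in probability. Theorem 4 transfers this to the given projections. ∎
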